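# An Optimal-Order Anchored Method for Monotone Mixed Variational Inequalities under a One-Step Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** An anchored descent method for solvable monotone mixed variational inequalities in Hilbert spaces is built on the auxiliary problem principle. The mapping is continuous, and is required to be Lipschitz only between a point and the solution of its auxiliary problem, with a constant below the modulus of the auxiliary mapping. For every strongly monotone Lipschitz auxiliary mapping, the iterates converge in norm and the smallest residue after $N$ steps is $O(1/N)$, which is the optimal order. The same method shows that, in infinite dimension, the best residue obtainable from $N$ proximal steps with relative error $\sigma\in[0,1]$ has exact order $D/\sqrt{N+(1-\sigma)N^2}$, where $D$ is the initial distance to the solutions. For the identity auxiliary mapping and any one-step constant greater than one, no deterministic or randomized method can guarantee to halve the residue in a bounded number of evaluations.

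**Keywords** Anchoring, auxiliary problem principle, mixed variational inequalities, oracle complexity, relative error.

## 1 Introduction

The auxiliary problem principle of Cohen$^{[1,2]}$ replaces a variational inequality by a sequence of simpler ones, built from a strongly monotone mapping $\Gamma$. When the problem is merely monotone, the solution $\omega(x)$ of the auxiliary problem can be used to form a descent direction for the distance to the solutions. Methods of this type were developed by He$^{[3]}$, Solodov and Tseng$^{[4]}$ and Konnov$^{[5]}$, and for nonlinear kernels by Bùi and Combettes$^{[6]}$ and Giselsson$^{[7]}$. Zhang, Zhao and Wang$^{[8]}$ proposed such a method for mixed variational inequalities, without a rate of convergence. Their mapping $F$ is not assumed to be Lipschitz. They only bound $\|F(x)-F(\omega(x))\|$ by a multiple of the residue $\|x-\omega(x)\|$, and we call this the one-step Lipschitz condition.

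For $\Gamma=I$, the condition says that $\omega(x)$ is a proximal step with a fixed relative error in the sense of Solodov and Svaiter$^{[9]}$. Monteiro and Svaiter$^{[10]}$ proved that $N$ such steps give a residue $O(1/\sqrt N)$. Marques Alves, Monteiro and Svaiter$^{[11]}$ reached $O(\log N/N)$ by taking inexact steps on regularized problems.

The order $1/N$ can be reached with the anchoring of Halpern$^{[12]}$. This was shown for exact proximal steps by Sabach and Shtern$^{[13]}$, Lieder$^{[14]}$ and Kim$^{[15]}$, and for Lipschitz mappings by Yoon and Ryu$^{[16]}$ and Cai, et al.$^{[17]}$ Park and Ryu$^{[18]}$ proved that it is optimal for exact steps. Diakonikolas$^{[19]}$ allowed inexact steps whose accuracy increases along the run, and Jiang and Yoon$^{[20]}$ recently obtained optimal anchored methods for mappings with Lipschitz derivatives. To our knowledge, it has not been known whether the order $1/N$ survives under the one-step condition alone, or under the error criterion of [9] with a fixed tolerance.

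In this paper we show that it does, and we locate the point at which it is lost. Let $D$ be the distance from the starting point to the solution set.

1) Under the one-step condition, for every strongly monotone Lipschitz $\Gamma$, possibly nonlinear and nonsymmetric, an anchored descent method has smallest residue $O(D/N)$ and converges in norm (Theorems 3.2 and 3.3). It solves one auxiliary problem per step and needs none of the constants.

2) For methods that use proximal steps with relative error $\sigma\in[0,1]$, the optimal worst-case residue in infinite dimension is $D/\sqrt{N+(1-\sigma)N^2}$, up to absolute constants (Theorem 3.4). Our method attains it without knowing $\sigma$. Thus acceleration is possible for every $\sigma<1$ and impossible for $\sigma=1$.

3) For $\Gamma=I$ in infinite dimension, and any one-step constant greater than one, no method that evaluates $F$ has any complexity bound (Theorem 3.5). Hence the threshold on the constant in [8] is a property of the problem class.

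For the upper bound we compare the iterates with an exact anchored sequence, which is never computed and is built on the step sizes that the method happens to choose. Comparison with an exact Halpern sequence was used by Yoon and Ryu$^{[21]}$ for Lipschitz mappings. Here the decrease produced by the descent step absorbs the errors, and the comparison itself yields the rate. The lower bounds use chains of hidden directions, as in [18] and Carmon, et al.$^{[22]}$

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $X\subseteq H$ is nonempty, closed and convex, and $F:H\to H$ is continuous and monotone. The function $\phi:X\to \mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and is extended by $+\infty$ outside $X$. The mixed variational inequality asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle+\phi(x)-\phi(x^*)\ge0,\quad\forall x\in X.\tag{2.1}$$

Its solution set is written $X^*$.

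Fix $\lambda>0$ and a continuous mapping $\Gamma:H\to H$ that is strongly monotone with modulus $\beta>0$. The auxiliary problem at $x$ is to find $\omega(x)\in X$ with

$$\langle\Gamma(\omega(x))-\Gamma(x)+\lambda F(x),y-\omega(x)\rangle+\lambda[\phi(y)-\phi(\omega(x))]\ge0,\quad\forall y\in X.\tag{2.2}$$

Put $R(x)=x-\omega(x)$ and $A=\lambda(F+\partial\phi)$. We use the following standard facts.

**Lemma 2.1**$^{[23]}$ (i) *The operator $A$ is maximal monotone, $X^*=A^{-1}(0)$ is closed and convex, and (2.2) has a unique solution.*

(ii) *For a maximal monotone $A$, any $h>0$ and any $v\in H$, there is a unique pair $(q,w)$ with $w\in A(q)$ and $q+hw=v$.*

(iii) *If $A$ is maximal monotone, $w^k\in A(q^k)$, $q^k\rightharpoonup q$ and $w^k\to0$, then $0\in A(q)$.*

Unless stated otherwise, we make the two assumptions of [8]:

(H₁) $X^*\neq\emptyset$.

(H₂) There is $\alpha\in(0,\beta)$ such that $\lambda\|F(x)-F(\omega(x))\|\le\alpha\|x-\omega(x)\|$ for all $x\in X$.

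**Remark 2.1** Condition (H₂) gives no modulus of continuity for $F$. Let $f_i:\mathbb R\to\mathbb R$ be continuous, odd and nondecreasing, with $t/4\le f_i(t)\le t/2$ for $t\ge0$. Then $f_i(t)/4\le f_i(t-f_i(t))\le f_i(t)$ for $t\geq 0$. Hence $F(x)=(f_i(x_i))_i$ is continuous and monotone on $X=\ell^2$, and satisfies (H₂) with $\phi=0$, $\Gamma=I$, $\lambda=1$ and $\alpha=3/4$. If $f_i(1)=1/4$ and $f_i(1+1/i)=1/2$, then $F$ is not uniformly continuous on bounded sets.

To state the lower bounds we need two definitions. A *$\sigma$-oracle* for a maximal monotone operator $A$ is a map $x\mapsto(y,d)$ on $H$ such that

$$d\in A(y),\qquad\|d-(x-y)\|\le\sigma\|x-y\|.\tag{2.3}$$

This is the criterion of [9] without enlargement, and $\sigma=0$ gives the exact proximal step.

A *method with $N$ calls* submits points $x^1,\dots,x^N$ to an oracle and then outputs a point $x^{N+1}$. Each of these points is an arbitrary measurable function of a random seed and of the earlier answers.

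## 3 Main Results

We first describe the direction. It differs from that of [8] in using the subgradient of $\phi$ at $\omega(x)$ supplied by (2.2), as in [5–7]. Set

$$d(x)=\Gamma(x)-\Gamma(\omega(x))-\lambda[F(x)-F(\omega(x))].$$

**Proposition 3.1** *For every $x\in X$,*

$$d(x)\in A(\omega(x)),\qquad\langle d(x),R(x)\rangle\ge(\beta-\alpha)\|R(x)\|^2.$$

*If $\Gamma$ is $M$-Lipschitz, then $\|d(x)\|\le(M+\alpha)\|R(x)\|$. If $\Gamma=I$, then $(\omega(x),d(x))$ satisfies (2.3) with $\sigma=\alpha$.*

*Proof* Inequality (2.2) says that $\Gamma(x)-\Gamma(\omega(x))-\lambda F(x)\in\lambda\partial\phi(\omega(x))$, which gives the inclusion. By (H₂), the vector $d(x)$ differs from $\Gamma(x)-\Gamma(\omega(x))$ by at most $\alpha\|R(x)\|$. The other assertions follow. ∎

The method is as follows.

**Algorithm 3.1**

**Step 0** (Initialization) Choose $x^0\in X$ and a tolerance $\varepsilon\ge0$. Set $k:=0$.

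**Step 1** Solve (2.2) at $x^k$. Set $y^k=\omega(x^k)$, $R^k=x^k-y^k$ and $d^k=d(x^k)$.

**Step 2** (Stopping criterion) If $\|d^k\|\le\varepsilon$, stop and return $y^k$. Otherwise set

$$p_k=\langle d^k,R^k\rangle,\qquad t_k=\frac{p_k}{\|d^k\|^2},\qquad s_{k+1}=\sqrt{s_k^2+2s_kt_k},\quad\text{where } s_0=t_0.$$

**Step 3** Set

$$x^{k+1}=P_X\Big[x^0+\frac{s_k}{s_{k+1}}\big(x^k-t_kd^k-x^0\big)\Big],$$

put $k:=k+1$, and go to Step 1.

In the analysis we take $\varepsilon=0$ and assume that the method does not stop, since $d^k=0$ gives $y^k\in X^*$. By Proposition 3.1,

$$d^k\in A(y^k),\qquad p_k>0,\qquad p_k\ge m\|R^k\|^2\tag{3.1}$$

with $m=\beta-\alpha$. The estimates (3.4) and (3.6) below use only (3.1), the maximal monotonicity of $A$, and $\operatorname{dom}A\subseteq X$.

Write $x^*=P_{X^*}(x^0)$, $D=\|x^0-x^*\|$ and $h_k=s_{k+1}-s_k$. The definitions give

$$s_kt_k=\tfrac12h_k(s_k+s_{k+1}),\qquad h_k\le t_k,\qquad t_k\|d^k\|\le\|R^k\|,\qquad mt_k\le1,\qquad s_1=\sqrt3\,s_0.\tag{3.2}$$

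The function $\sqrt{s^2+2st}-s$ increases in both $s$ and $t$, and $\sqrt3-1>2/3$. Hence

$$t_k\ge\tau\ \text{ for all }k\quad\Longrightarrow\quad s_N\ge\tfrac23\tau(N+1).\tag{3.3}$$

**Theorem 3.1** *Suppose that (3.1) holds with some $m\ge0$. Then, for every $N\ge1$,*

$$\|x^N-x^*\|\le D,\qquad\min_{k<N}p_k\le\frac{3D^2}{s_N}.\tag{3.4}$$

*Proof* Monotonicity gives $\langle d^k,x^k-x^*\rangle\ge p_k$, so

$$\|x^k-t_kd^k-x^*\|^2\le\|x^k-x^*\|^2-t_kp_k.$$

Since $P_X$ is nonexpansive and the squared norm is convex,

$$s_{k+1}\|x^{k+1}-x^*\|^2\le s_k\|x^k-x^*\|^2-s_kt_kp_k+h_kD^2.$$

Summation yields $s_N\|x^N-x^*\|^2+\sum_{k<N}s_kt_kp_k\le s_ND^2$. Finally, $\sum_{k<N}s_kt_k=(s_N^2-s_0^2)/2\ge s_N^2/3$. ∎

Estimate (3.4) gives the classical order $1/\sqrt N$. To improve it we introduce the comparison sequence. It is the trapezoidal rule, on the grid $\{s_k\}$, for the anchored flow studied by Suh, Park and Ryu$^{[24]}$. The potential in the next proof is the usual one for Halpern's iteration. What matters here is that the grid is arbitrary.

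**Lemma 3.1** *Let $x^0=0$, and let $0<s_0<s_1<\cdots$ be any sequence, with $h_k=s_{k+1}-s_k$. There are pairs $(q^k,w^k)$ with $w^k\in A(q^k)$ such that*

$$q^0=-\frac{s_0}2w^0,\qquad s_{k+1}q^{k+1}=s_kq^k-\frac{h_k}2\big(s_kw^k+s_{k+1}w^{k+1}\big).\tag{3.5}$$

*They satisfy $s_k\|w^k\|\le2D$ for all $k$.*

*Proof* The pairs exist by Lemma 2.1(ii). Put $W^k=s_kw^k$ and $E_k=\|W^k\|^2+2\langle W^k,q^k\rangle$, so that $E_0=0$. Fix $k$. Let a bar denote the mean of the values at $k$ and $k+1$, and let $\Delta$ denote the increment. Then (3.5) and the definition of $W^k$ give

$$\bar s\,\Delta q=-h_k(\bar q+\bar W),\qquad s_ks_{k+1}\Delta w=\bar s\,\Delta W-h_k\bar W.$$

Therefore

$$\Delta E=2\langle\bar W+\bar q,\Delta W\rangle+2\langle\bar W,\Delta q\rangle=-\frac2{h_k}\langle\Delta q,\bar s\,\Delta W-h_k\bar W\rangle=-\frac{2s_ks_{k+1}}{h_k}\langle\Delta q,\Delta w\rangle\le0.$$

Thus $E_k\le0$. Since $\langle W^k,q^k-x^*\rangle\ge0$, we obtain $\|W^k\|^2\le-2\langle W^k,x^*\rangle\le2D\|W^k\|$. ∎

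**Theorem 3.2** *Suppose that (3.1) holds with $m>0$. Then, for every $N\ge1$,*

$$\min_{k<N}p_k\le\frac{672D^2}{m\,s_N^2}.\tag{3.6}$$

*In particular, if* (H₁) *and* (H₂) *hold and $\Gamma$ is $M$-Lipschitz, then*

$$\min_{k<N}\|x^k-\omega(x^k)\|\le39\Big(\frac{M+\alpha}{\beta-\alpha}\Big)^2\frac D{N+1}.\tag{3.7}$$

*Proof* Translate so that $x^0=0$. Then $\|x^k\|\le2D$ by Theorem 3.1. Apply Lemma 3.1 to the grid produced by the algorithm, and put $U^k=s_k(x^k-q^k)$. Fix $k$, omit this index, and use a prime for the index $k+1$.

Let $\tilde x=(s/s')(x-td)$ and $\tilde U=s'(\tilde x-q')$. Since $x'=P_X(\tilde x)$ and $q'\in X$, we have $\|U'\|\le\|\tilde U\|$. Define

$$b_1=\tfrac12hs(d-w),\qquad b_2=\tfrac12hs'(d-w').$$

By (3.2) and (3.5), $\tilde U+b_2=U-b_1$. Hence

$$\|U'\|^2\le\|U\|^2-2\langle b_1,U\rangle+\|b_1\|^2-2\langle b_2,\tilde U\rangle.\tag{3.8}$$

We estimate the last three terms.

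First, $\langle d-w,y-q\rangle\ge0$ and $s\|w\|\le2D$ give

$$-2\langle b_1,U\rangle\le-hs^2\langle d-w,R\rangle\le-hs^2p+2Dhs\|R\|.$$

Second, $h\|d\|^2\le p$ gives

$$\|b_1\|^2\le\tfrac12h^2s^2(\|d\|^2+\|w\|^2)\le\tfrac12hs^2p+2D^2h^2.$$

Third, put $V=s'R-std$. Then

$$s'(\tilde x-y)=V-hx,\qquad\langle d,V\rangle=hp,\qquad\|V\|^2=s'^2\|R\|^2-s(2s'-s)tp\le s'^2\|R\|^2.$$

Using $\langle d-w',y-q'\rangle\ge0$ and $h\|d\|\le\|R\|$, we get

$$\begin{aligned}-2\langle b_2,\tilde U\rangle&\le-hs'\langle d-w',V-hx\rangle\\&=-h^2s'p+h^2s'\langle d,x\rangle+h\langle s'w',V-hx\rangle\\&\le-h^2s'p+4Dhs'\|R\|+4D^2h^2.\end{aligned}$$

Since $s^2/2+hs'=(s'^2+h^2)/2$, substitution in (3.8) yields

$$\|U'\|^2\le\|U\|^2-\tfrac12hs'^2p+6Dhs'\|R\|+6D^2h^2.$$

By (3.1), $6Ds'\|R\|\le s'^2p/4+36D^2/m$, and by (3.2), $h\le1/m$. Consequently

$$\|U'\|^2+\tfrac14hs'^2p\le\|U\|^2+\frac{42D^2h}m.$$

Moreover $\|U^0\|^2\le s_0^2D^2\le s_0D^2/m$. Summation gives

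$$s_N^2\|x^N-q^N\|^2+\frac14\sum_{k<N}h_ks_{k+1}^2p_k\le\frac{42D^2s_N}m.\tag{3.9}$$

As $\sum_{k<N}h_ks_{k+1}^2\ge(s_N^3-s_0^3)/3\ge s_N^3/4$, this proves (3.6).

By (3.1) and (3.6), $\min_{k<N}\|R^k\|\le26D/(ms_N)$. If $\Gamma$ is $M$-Lipschitz, Proposition 3.1 gives $t_k\ge m/(M+\alpha)^2$, and (3.7) follows from (3.3). ∎

The index that attains the minimum in (3.7) is known to the user. At that index, $\operatorname{dist}(0,A(y^k))\le\|d^k\|\le(M+\alpha)\|R^k\|$ is also $O(D/N)$. The comparison (3.9) gives convergence in norm as well.

**Theorem 3.3** *Suppose that* (H₁) *and* (H₂) *hold and that $\Gamma$ is bounded on bounded sets. Then $\{x^k\}$ converges in norm to a solution of (2.1). If $s_k\to\infty$, in particular if $\Gamma$ is Lipschitz, the limit is $P_{X^*}(x^0)$.*

*Proof* Suppose first that $s_k\to\infty$. Then $x^k-q^k\to0$ by (3.9), and $w^k\to0$ by Lemma 3.1. By Lemma 2.1(iii), all weak cluster points of $\{x^k\}$ lie in $X^*$. Hence

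$$\limsup_{k\to\infty}\,\langle x^0-x^*,x^k-x^*\rangle\le0.$$

Firm nonexpansiveness of $P_X$ and the inequality $\|x^k-t_kd^k-x^*\|\le\|x^k-x^*\|$ give

$$s_{k+1}\|x^{k+1}-x^*\|^2\le s_k\|x^k-x^*\|\,\|x^{k+1}-x^*\|+h_k\langle x^0-x^*,x^{k+1}-x^*\rangle.$$

It follows that

$$s_{k+1}\|x^{k+1}-x^*\|^2\le s_k\|x^k-x^*\|^2+2h_k\langle x^0-x^*,x^{k+1}-x^*\rangle.$$

Summing over $k<N$ and dividing by $s_N$ shows that $x^N\to x^*$.

Suppose now that $\{s_k\}$ is bounded. Then $\sum h_k$ and $\sum t_k$ are finite. From $\langle d^k,y^k-x^*\rangle\ge0$, strong monotonicity of $\Gamma$ and (H₂), we obtain

$$(\beta-\alpha)\|y^k-x^*\|\le\|\Gamma(x^k)-\Gamma(x^*)\|+\alpha\|x^k-x^*\|.$$

Thus $\{y^k\}$ and $\{d^k\}$ are bounded. Since $\|x^{k+1}-x^k\|\le t_k\|d^k\|+2Dh_k/s_0$, the iterates converge to some $\bar x$. Also $m\|R^k\|^2\le t_k\|d^k\|^2\to0$, so $y^k\to\bar x$. Continuity of $\Gamma$ and $F$ gives $d^k\to0$, and hence $\bar x\in X^*$. ∎

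**Remark 3.1** Estimates (3.6) and (3.7) need (H₂) only at the iterates, and $\Gamma$ may change at every step if $\beta$ and $M$ are uniform.

Enlargements are also allowed. Suppose that $\eta_k\geq0$ and $\langle d^k-w,y^k-q\rangle\ge-\eta_k$ whenever $w\in A(q)$, and put $p_k=\langle d^k,R^k\rangle-\eta_k$. The terms $\eta_k$ are absorbed in $p_k$ at each use of monotonicity, so (3.4) and (3.6) are unchanged. The full criterion of [9], namely $\|d^k-R^k\|^2+2\eta_k\le\sigma^2\|R^k\|^2$, gives $2p_k\ge\|d^k\|^2+(1-\sigma^2)\|R^k\|^2$. For fixed $\sigma<1$, some $k<N$ therefore has $\|d^k\|=O(D/N)$ and $\eta_k=O(D^2/N^2)$.

We turn to the lower bounds. From now on $H=X=\ell^2$, $\phi=0$, $\lambda=1$, and the starting point is $0$. Given orthonormal vectors $u_j$, write $x_j=\langle x,u_j\rangle$. Let $\chi$ be the projection of $\mathbb R$ onto $[0,1]$. We shall use

$$(\chi(a)-\chi(b))^2\le(\chi(a)-\chi(b))(a-b).\tag{3.10}$$

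**Lemma 3.2** *Fix integers $\ell,N\ge1$, numbers $\delta,\rho>0$, and a finite-dimensional subspace $E$. Let an oracle $\mathcal O_u$ be given for each orthonormal family $u=(u_1,\dots,u_{\ell N+1})$ in $E^\perp$. Suppose that, for each $i\le N$, the answer $\mathcal O_u(x)$ equals a fixed Borel function of $(x,u_1,\dots,u_{\ell i})$ whenever*

$$|x_j|\le\delta\quad\text{for all }j>\ell(i-1).\tag{3.11}$$

*Then, for every method with $N$ calls, there is a family $u$ such that, with probability at least $1-\rho$, each point $x^i$, $1\le i\le N+1$, satisfies (3.11) with index $i$.*

*Proof* Run the method with the $i$th Borel function as the answer to its $i$th call. Choose $u_1,u_2,\dots$ successively from an orthonormal sequence $\{e_\nu\}$ in $E^\perp$. When $u_j$ is to be chosen, the random points $x^i$ with $\ell(i-1)<j$ are already defined. By Bessel's inequality, $\langle x^i,e_\nu\rangle\to0$ for every seed, and hence in probability. Choose $u_j$ to be an unused $e_\nu$ for which all these inner products have modulus at most $\delta$, except with probability $\rho/(\ell N+1)$. Outside the union of the exceptional events, (3.11) holds at every call, so this run coincides with the run on $\mathcal O_u$. ∎

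**Theorem 3.4** *Let $\sigma\in[0,1]$, $D>0$ and $N\ge1$.*

(i) *Let $A$ be maximal monotone with a zero of norm at most $D$. If Step 1 of Algorithm 3.1 is performed by any $\sigma$-oracle for $A$, then*

$$\min_{k<N}\|d^k\|\le\frac{111D}{\sqrt{N+(1-\sigma)N^2}}.$$

(ii) *For every method with $N$ calls and every $\rho>0$, there are a monotone Lipschitz mapping $F$ with a zero of norm at most $D$, and a $\sigma$-oracle for $F$, such that with probability at least $1-\rho$,*

$$\|F(x^{N+1})\|\ge\frac D{768\sqrt{N+(1-\sigma)N^2}}.$$

*Proof* (i) From (2.3), $p_k\ge(1-\sigma)\|R^k\|^2$ and $2p_k\ge\|d^k\|^2$. Thus (3.1) holds with $m=1-\sigma$, and (3.3) gives $s_N\ge N/3$. Put $\mu=\min_{k<N}\|d^k\|^2$. By (3.4), $N\mu\le18D^2$. By (3.6), $(1-\sigma)N^2\mu\le12096D^2$, which is trivial if $\sigma=1$. Adding the two inequalities proves (i).

(ii) We construct the mapping, then the oracle, and then apply Lemma 3.2. Set

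$$n=2N,\quad B=1+(1-\sigma^2)n,\quad c=\frac D{2\sqrt n},\quad\epsilon=\frac c{64\sqrt B},\quad\delta=\frac\epsilon{56n},\quad r=1-\frac1{2n}.$$

Fix a unit vector $u_0$, and let $u_1,\dots,u_{n+1}$ be orthonormal and orthogonal to $u_0$.

*The mapping.* Define

$$T(v)=cu_1+r\sum_{j=1}^{n-1}(v_j-\delta)_+\,u_{j+1}.\tag{3.12}$$

This is an $r$-contraction. Its fixed point $z$ has $0\le z_j\le c$ for $1\le j\le n$ and no other components, so $\|z\|\le D/2$. Since $I+T$ is a bi-Lipschitz bijection, the formula

$$G\Big(\frac{v+T(v)}2\Big)=\frac{v-T(v)}2$$

defines a Lipschitz mapping $G$ on $H$. Let $\Delta$ denote the difference of values at two points $y=(v+T(v))/2$. Since $\|\Delta G\|\le\|\Delta v\|$,

$$\langle\Delta G,\Delta y\rangle=\tfrac14\big(\|\Delta v\|^2-\|\Delta T\|^2\big)\ge\frac{\|\Delta G\|^2}{8n}.\tag{3.13}$$

Now put

$$\pi(y)=\chi\Big(5-\frac{3\|G(y)\|}\epsilon-\frac{y_{n+1}}\delta\Big),\qquad F(y)=G(y)-3\epsilon\,\pi(y)\,u_{n+1}.$$

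By (3.10),

$$-3\epsilon\,\Delta\pi\,\Delta y_{n+1}\ge3\epsilon\delta\Big((\Delta\pi)^2-\frac3\epsilon|\Delta\pi|\,\|\Delta G\|\Big)\ge-\frac{27}{224n}\|\Delta G\|^2.$$

Together with (3.13), this shows that $F$ is monotone.

We have $G(z+tu_{n+1})=tu_{n+1}$. By the intermediate value theorem, $F(z+tu_{n+1})=0$ for some $t\in[0,3\epsilon]$, and this zero has norm at most $D$.

Suppose that $|y_{n+1}|\le\delta$. Then $\pi(y)=0$ if $\|G(y)\|\ge2\epsilon$, and $\pi(y)=1$ if $\|G(y)\|\le\epsilon$. In the latter case $\|F(y)\|\ge2\epsilon$. If $\|G(y)\|>\epsilon$, then $\|F(y)\|\ge\epsilon-\delta$, because $G(y)_{n+1}=y_{n+1}$. Hence

$$|y_{n+1}|\le\delta\quad\Longrightarrow\quad\|F(y)\|\ge\epsilon/2.\tag{3.14}$$

*The oracle.* Given $x$, let $k\in\{1,\dots,n-1\}$ be the least index such that $|x_j|\le\delta$ for all $k\le j\le n+1$. If there is no such index, return the exact proximal step of $F$. Otherwise set

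$$g=\sum_{j=1}^kr^{k-j}u_j,\qquad a=\frac{\sigma^2c}{8B},\qquad b=\frac{\sigma^2c}{8\sqrt B},\qquad e=ag\pm bu_0,\qquad v=x+e,$$

with the sign $+$ exactly when $x_0\ge0$. Return $y=(v+T(v))/2$ and $d=G(y)$.

We verify (2.3). Since $v_j-(v_j-\delta)_+\le\delta$ and $r^{k-1}\ge1/2$,

$$\langle v-T(v),g\rangle\le v_k-\frac c2+(k-1)\delta.\tag{3.15}$$

Here $v_k\le a+\delta$ and $k\delta\le c/4$, so $2\langle d,g\rangle\le a-c/4$. Next, $x-y=d-e$ and $d-(x-y)=e$. Discarding the $u_0$ component of $d-e$ gives

$$\|x-y\|^2\ge a^2\|g\|^2-2a\langle d,g\rangle\ge a^2\|g\|^2+\frac{ac}4-a^2.$$

As $\|g\|^2\le n$, it follows that

$$\sigma^2\|x-y\|^2-\|e\|^2\ge\frac{\sigma^2ac}4-a^2B-b^2=0.$$

It remains to check that $d=F(y)$. We have

$$\|d\|\ge|d_0|\ge\frac{\sigma^2c}{16\sqrt B},\qquad\|d\|\ge\frac{|\langle d,g\rangle|}{\sqrt n}\ge\frac c{16\sqrt n}.$$

If $\sigma^2\ge1/2$, the first bound gives $\|d\|\ge2\epsilon$. If $\sigma^2\le1/2$, then $n\le2B$, and the second bound gives the same conclusion. Also $|y_{n+1}|=|x_{n+1}|/2\le\delta$. Thus $\pi(y)=0$ and $F(y)=d$.

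*The output.* Suppose that $i\le N$ and $|x_j|\le\delta$ for all $j>2(i-1)$. Then $k\le2i-1$, and $k$ is determined by $x_1,\dots,x_{2i-2}$. The terms with $j>k$ in (3.12) vanish at $v$. Hence the answer depends only on $x,u_0,\dots,u_{2i}$, and Lemma 3.2 applies with $\ell=2$.

For a suitable family, $|x^{N+1}_{n+1}|\le\delta$ with probability at least $1-\rho$. On this event, (3.14) gives $\|F(x^{N+1})\|\ge D/(256\sqrt{nB})$. Finally, $nB\le9(N+(1-\sigma)N^2)$. ∎

In the last theorem the method may evaluate $F$ itself at arbitrary points. We take $\Gamma=I$, so that $\beta=1$ and $R=F$. The one-step condition becomes

$$\|F(x)-F(x-F(x))\|\le\alpha\|F(x)\|,\quad\forall x\in H,\tag{3.16}$$

and we now allow every $\alpha>0$. Part (i) is a version of the known lower bound for Lipschitz mappings$^{[16,18]}$. It shows that the order in (3.7) is optimal.

**Theorem 3.5** *Consider any method with $N$ evaluations of $F$, and let $\rho>0$.*

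(i) *For all $\alpha,D>0$ there is a continuous monotone $F$ that satisfies (3.16) and has a zero of norm at most $D$, such that $\|F(x^{N+1})\|\ge\alpha D/(8(N+1))$ with probability at least $1-\rho$.*

(ii) *For every $\alpha>1$ there is a continuous monotone $F$ that satisfies (3.16), has $\|F(0)\|=1$ and has a zero of norm at most $2$, such that $\|F(x^{N+1})\|>1/2$ with probability at least $1-\rho$.*

*Proof* (i) Use (3.12) with $n=N+1$, $c=D/\sqrt n$, $\delta=c/(4n)$ and $r=1-1/(2n)$, and put $F=\frac\alpha2(I-T)$. This mapping is monotone and $\alpha$-Lipschitz, and its zero has norm at most $D$. Lemma 3.2 applies with $\ell=1$. If $|x_n|\le\delta$, then (3.15) with $v=x$ and $k=n$ gives $\|x-T(x)\|\ge c/(4\sqrt n)$, as required.

(ii) Fix a plane $E$ and a unit vector $z\in E$, and let $Q$ be the rotation of $E$ through $\pi/3$. Then $I-Q$ is the rotation through $-\pi/3$. Put

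$$F_0(x)=(I-Q)(P_Ex-z),\qquad\pi_0(x)=\|P_Ex-z\|=\|F_0(x)\|.$$

Let $n=N+1$, $K=6n$ and $\Lambda=\sqrt{1+4/(\alpha^2-1)}$, and set

$$\theta_j=1-\frac j{2n},\qquad L_j=\Lambda^{n-j},\qquad c_j=(2K^2)^{-j},\qquad b_j=\frac{c_j}{L_j}.$$

For orthonormal $u_1,\dots,u_n\in E^\perp$, define recursively

$$S_j=\max\{\tfrac12,\pi_0,\dots,\pi_{j-1}\},\qquad\pi_j(x)=\chi\Big(K\big(\theta_{j-1}-S_j(x)\big)-1-\frac{x_j}{b_j}\Big),$$

and let

$$F(x)=F_0(x)-\sum_{j=1}^nL_j\pi_j(x)\,u_j.$$

This mapping is continuous. The functions $\pi_1,\dots,\pi_n$ vanish at $0$, so $\|F(0)\|=1$. They also vanish at $z+3n\sum_{j=1}^nb_ju_j$, because $S_j\ge1/2$. This point is a zero of $F$, and its norm is at most $2$.

*Monotonicity.* We have $\langle\Delta F_0,\Delta x\rangle=\frac12\|P_E\Delta x\|^2\ge\frac12(\Delta\pi_0)^2$. For $j\ge1$, (3.10) and $(\Delta S_j)^2\le\sum_{i<j}(\Delta\pi_i)^2$ give

$$-L_j\,\Delta\pi_j\,\Delta x_j\ge c_j\big((\Delta\pi_j)^2-K|\Delta\pi_j|\,|\Delta S_j|\big)\ge\frac{c_j}2\Big((\Delta\pi_j)^2-K^2\sum_{i<j}(\Delta\pi_i)^2\Big).$$

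Consequently

$$2\langle\Delta F,\Delta x\rangle\ge\sum_{i=0}^n\Big(c_i-K^2\sum_{j>i}c_j\Big)(\Delta\pi_i)^2\ge0.$$

*Condition (3.16).* Let $y=x-F(x)$. Then $P_Ey-z=Q(P_Ex-z)$. Hence $\pi_0(y)=\pi_0(x)$ and $\|F_0(y)-F_0(x)\|=\|F_0(x)\|$. Also $y_j\ge x_j$ for all $j\geq1$.

Let $i\ge1$ be the first index with $\pi_i(x)>1/2$, and let $i=n$ if there is none. For $1\le j\le i$,

$$S_j(x)=\max\{\tfrac12,\pi_0(x)\}\le S_j(y).$$

Thus $0\le\pi_j(y)\le\pi_j(x)$, and so $|\pi_j(y)-\pi_j(x)|\le\pi_j(x)$. If $i<n$, the remaining coordinates contribute at most

$$\sum_{j>i}L_j^2\le\frac{L_i^2}{\Lambda^2-1}=\frac{\alpha^2-1}4L_i^2\le(\alpha^2-1)\|F(x)\|^2$$

to $\|F(y)-F(x)\|^2$. Adding the contributions proves (3.16).

*The output.* Put $\delta=\min_{1\le j\le n}b_j$, and note that $K(\theta_{j-1}-\theta_j)=3$. If $|x_j|\le\delta$, then $\pi_j(x)=0$ when $S_j(x)\ge\theta_{j-1}$, and $\pi_j(x)=1$ when $S_j(x)\le\theta_j$.

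Suppose that $|x_j|\le\delta$ for all $j\ge i$, where $1\le i\le n$. Either $S_i(x)>\theta_i$ or $\pi_i(x)=1$. In both cases $S_{i+1}(x)>\theta_i\ge1/2$. This has two consequences. First, $\pi_j(x)=0$ for $j>i$, so $F(x)$ depends only on $x,u_1,\dots,u_i$, and Lemma 3.2 applies with $\ell=1$. Second, one of $\pi_0(x),\dots,\pi_i(x)$ exceeds $1/2$, so $\|F(x)\|>1/2$. Taking $i=n$ and $x=x^{N+1}$ completes the proof. ∎

**Remark 3.2** Under (3.16), two evaluations of $F$ furnish an $\alpha$-oracle. Hence Theorem 3.5(ii) also shows that the range $\sigma\le1$ in Theorem 3.4(i) cannot be enlarged. With an oracle of any fixed tolerance $\sigma>1$, no method has a worst-case residue that tends to zero.

## 4 Conclusions

The one-step condition of Zhang, Zhao and Wang, with a strongly monotone Lipschitz auxiliary mapping, gives the same optimal order $1/N$ as Lipschitz continuity of $F$. An anchored descent method attains this order for its smallest residue and converges in norm. For proximal steps with relative error $\sigma$, the optimal worst-case residue in infinite dimension has order $D/\sqrt{N+(1-\sigma)N^2}$ when $\sigma\le1$, and does not tend to zero when $\sigma>1$.

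The sharp dependence on $\sigma$ has been proved for methods that see the problem only through a $\sigma$-oracle. For methods that evaluate $F$ freely under (3.16), our results settle every fixed $\alpha\neq1$. At $\alpha=1$ they place the optimal order between $1/N$ and $1/\sqrt N$. This case remains open, as does the best dependence on $M/\beta$ in (3.7).

## References

[1] Cohen G, Auxiliary problem principle and decomposition of optimization problems, *Journal of Optimization Theory and Applications*, 1980, **32**(3): 277–305.

[2] Cohen G, Auxiliary problem principle extended to variational inequalities, *Journal of Optimization Theory and Applications*, 1988, **59**(2): 325–333.

[3] He B S, A class of projection and contraction methods for monotone variational inequalities, *Applied Mathematics and Optimization*, 1997, **35**(1): 69–76.

[4] Solodov M V and Tseng P, Modified projection-type methods for monotone variational inequalities, *SIAM Journal on Control and Optimization*, 1996, **34**(5): 1814–1830.

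[5] Konnov I V, *Combined Relaxation Methods for Variational Inequalities*, Springer-Verlag, Berlin, 2001.

[6] Bùi M N and Combettes P L, Warped proximal iterations for monotone inclusions, *Journal of Mathematical Analysis and Applications*, 2020, **491**(1): 124315.

[7] Giselsson P, Nonlinear forward-backward splitting with projection correction, *SIAM Journal on Optimization*, 2021, **31**(3): 2199–2226.

[8] Zhang J H, Zhao Y X, and Wang S Y, A descent method for mixed variational inequalities, *Journal of Systems Science and Complexity*, 2015, DOI: 10.1007/s11424-015-3036-1.

[9] Solodov M V and Svaiter B F, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Analysis*, 1999, **7**(4): 323–345.

[10] Monteiro R D C and Svaiter B F, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, *SIAM Journal on Optimization*, 2010, **20**(6): 2755–2787.

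[11] Marques Alves M, Monteiro R D C, and Svaiter B F, Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds, *SIAM Journal on Optimization*, 2016, **26**(4): 2730–2743.

[12] Halpern B, Fixed points of nonexpanding maps, *Bulletin of the American Mathematical Society*, 1967, **73**(6): 957–961.

[13] Sabach S and Shtern S, A first order method for solving convex bilevel optimization problems, *SIAM Journal on Optimization*, 2017, **27**(2): 640–660.

[14] Lieder F, On the convergence rate of the Halpern-iteration, *Optimization Letters*, 2021, **15**(2): 405–418.

[15] Kim D, Accelerated proximal point method for maximally monotone operators, *Mathematical Programming*, 2021, **190**: 57–87.

[16] Yoon T and Ryu E K, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *International Conference on Machine Learning*, 2021.

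[17] Cai Y, Oikonomou A, and Zheng W, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *International Conference on Machine Learning*, 2024.

[18] Park J and Ryu E K, Exact optimal accelerated complexity for fixed-point iterations, *International Conference on Machine Learning*, 2022.

[19] Diakonikolas J, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, *Conference on Learning Theory*, 2020.

[20] Jiang R and Yoon T, Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212, 2026.

[21] Yoon T and Ryu E K, Accelerated minimax algorithms flock together, *SIAM Journal on Optimization*, 2025, **35**(1): 180–209.

[22] Carmon Y, Duchi J C, Hinder O, and Sidford A, Lower bounds for finding stationary points I, *Mathematical Programming*, 2020, **184**: 71–120.

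[23] Bauschke H H and Combettes P L, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd Edition, Springer, Cham, 2017.

[24] Suh J J, Park J, and Ryu E K, Continuous-time analysis of anchor acceleration, *Advances in Neural Information Processing Systems*, 2023.
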